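# Disturbance Localization in Nonlinear Networks: What Is Lost without Disturbance Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galimberti, Furieri and Ferrari-Trecate showed that the disturbance-to-input map of a nonlinear network can be given a prescribed sparsity pattern if every input disturbance is measured with a one-step delay. We determine what remains when only some of these disturbances, or none, are measured. We consider networks of single-input single-output nodes under a nondegeneracy condition, which holds for generic and arbitrarily small tanh perturbations of a linear network. We characterize all causal controllers that achieve a given pattern for all disturbances. On a disturbance-rejection benchmark with weak nonlinearity and a long horizon, this identifies the optimal localized cost with a graph parameter, up to explicit errors. In particular, on suitable bounded-degree graphs, shielding each input from 1% of the network forfeits about 99% of the benefit of feedback, even if 99% of the input disturbances are measured. The best attainable benefit is NP-hard to approximate on general graphs. Finally, for an explicit family of expander networks without disturbance sensors, we give nearly matching bounds on the exponent with which the influence of a disturbance can decay with distance under effective feedback.

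## 1 Introduction

Confining the effect of a disturbance to a small part of a network is one of the main reasons for designing closed-loop maps directly. For linear systems, System Level Synthesis (SLS) turns this requirement into a convex sparsity constraint (Wang et al., 2019). The constraint is often cheap. Li and Amo Alonso (2023) give conditions under which it costs nothing in predictive control, and Zhou and Matias (2026) use the decay of optimal LQR responses to construct near-optimal local controllers. It can, however, conflict with other requirements, such as relative feedback (Jensen and Bamieh, 2020).

For nonlinear networks, Grüne and Sperl (2026) prove spatial decay of sensitivities in a class of optimal control problems. Exact localization by output feedback was obtained by Galimberti et al. (2024, Section 4.2). If the controller receives all input disturbances after one time step, the map from disturbances to inputs becomes a free parameter, and its sparsity can be prescribed. This is an instance of the inheritance of constraints in system-level coordinates (Furieri et al., 2026).

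It is natural to ask whether the additional sensors are needed. For linear networks they are not. In Internal Model Control, the signal $\mathbf y-\mathbf G\mathbf u^{\rm o}=\mathbf v+\mathbf G\mathbf d$ is as local as the plant. For nonlinear plants, this signal depends on the commands $\mathbf u^{\rm o}$, a form of the dual effect (Bar-Shalom and Tse, 1974). Barbara et al. (2025) showed that this dependence can destroy incremental stability in the Youla architecture. Their example concerns one architecture and does not address localization.

Localization is also related to disturbance decoupling by measurement feedback. Kaldmäe et al. (2013) give solvability conditions for nonlinear systems, and Lebon et al. (2026) use minimum cuts to place sensors and actuators in networks. In our setting solvability is trivial, since the zero controller is localizing. The questions are which controllers are localizing, and how much they can achieve. To our knowledge, neither has been answered for nonlinear networks with unmeasured input disturbances.

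### 1.1 Contributions and outline

Our lower bounds allow centralized, time-varying and discontinuous controllers with unlimited memory and an exact model. They do not assume closed-loop stability.

Section 2 introduces the networks and the nondegeneracy condition. Under this condition, Section 3 characterizes the localizing controllers for every undirected graph, sparsity pattern and set of disturbance sensors (Theorem 1). The characterization does not depend on the node dynamics, so the obstruction persists however weak the nonlinearity is.

Section 4 computes the price of localization on a benchmark for weakly nonlinear networks (Theorem 2). It follows that the assumption of Galimberti et al. (2024) cannot be relaxed from all nodes to any fixed fraction below one, uniformly over graphs, even for very permissive patterns (Corollary 1). It also follows that localized design is NP-hard to approximate (Corollary 2).

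Section 5 considers approximate localization on explicit expander networks with coupling strength $\varepsilon$ and no disturbance sensors. Decentralized feedback lets through an influence of at most $\varepsilon^{R+1}$ from beyond distance $R$. For large degree, size and horizon, no controller that reduces the cost by a fixed amount has an exponent better than $(1+\delta)R+2$ (Theorem 3).

Proofs are collected in the appendices.

### 1.2 Notation

The graph $\Gamma$ is simple and undirected, with node set $V=\{1,\dots,M\}$. We write $j\sim k$ for adjacency and set
$$N[j]=\{j\}\cup\{k:k\sim j\},\qquad N[X]=\bigcup_{j\in X}N[j],\qquad \operatorname{int}X=\{j:N[j]\subseteq X\}.$$
Superscripts select nodes, and $x_{t:0}=(x_0,\dots,x_t)$. The vector $e_k$ is the unit vector of the input or output of node $k$.

A $\Delta$-regular graph is a *$\lambda$-expander* if all its adjacency eigenvalues, except one copy of $\Delta$, have modulus at most $\lambda\Delta$. Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. The mixing lemma (Alon and Chung, 1988) states that
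$$\Big|e(X,Y)-\frac{\Delta|X||Y|}{M}\Big|\le\lambda\Delta\sqrt{|X||Y|}.\tag{1}$$
If $\Delta-1$ is a prime congruent to 1 modulo 4, there are arbitrarily large $(2/\sqrt\Delta)$-expanders of degree $\Delta$ (Lubotzky et al., 1988).

## 2 Nonlinear networks and localized closed-loop maps

### 2.1 System model

Node $j$ has a finite-dimensional state, a scalar input and a scalar output:
$$x^j_{t+1}=f^j(\zeta^j_t),\qquad \zeta^j_t=(x^j_t;u^{N[j]}_t),\qquad y^j_t=h^j(x^j_t)+v^j_t,\qquad x^j_0=0.\tag{2}$$
As in Galimberti et al. (2024), a node is coupled to its neighbors through their inputs. We assume that $H^j=h^j\circ f^j$ is continuously differentiable.

The nodes in a set $S\subseteq V$ carry disturbance sensors. A controller is any sequence of functions $K_t$, applied as
$$u_t=u^{\rm o}_t+d_t,\qquad u^{\rm o}_t=K_t(y_{t:0},d^S_{t-1:0}).\tag{3}$$
We call the arguments of $K_t$ the *observations*. The two architectures of Galimberti et al. (2024) are the cases $S=\emptyset$ and $S=V$.

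Put $\xi_t=(v_t,d_{t-1})$, with $d_{-1}=0$. The *history* $\xi_{t:0}$ determines $x_t$, $y_t$ and $u^{\rm o}_t$.

**Definition 1 (Localizing controller).** Given regions $B_i\subseteq V$ with $i\in B_i$, a controller is *localizing* if, for all $i$ and $t$, any two histories that agree on $B_i$ produce the same $u^{{\rm o},i}_t$.

This is the sparsity constraint on the disturbance-to-input map. We impose none on the outputs, so our lower bounds also hold when both maps are constrained.

### 2.2 A nondegeneracy condition

**Example 1 (A known command cannot be subtracted).** Let $y=\varphi(a+d)+v$, where $d$ and $v$ are local and a remote disturbance selects the command $a\in\{a_1,a_2\}$. The controller knows $a$ and seeks a signal $X(y,a)$ that is unaffected by this selection:
$$X(\varphi(a_1+d)+v,a_1)=X(\varphi(a_2+d)+v,a_2)\quad\text{for all }v,d.$$
If $\varphi$ is linear, $X=y-\varphi(a)$ works. In general, $X(\cdot,a_2)$ must be the translate of $X(\cdot,a_1)$ by $\varphi(a_2+d)-\varphi(a_1+d)$ for every $d$. For $\varphi=\tanh$ these shifts fill an interval. Then $X(\cdot,a_1)$ has an interval of periods, and $X$ is constant.

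The network version of this property is as follows.

**Assumption 1.** For every $k\in V$ and all vectors $\zeta^j,\tilde\zeta^j$, $j\in N[k]$, the functions
$$z\in\mathbb R\ \mapsto\ H^j(\tilde\zeta^j+ze_k)-H^j(\zeta^j+ze_k),$$
taken over those $j\in N[k]$ with $\zeta^j\ne\tilde\zeta^j$, together with the constant function 1, are linearly independent.

**Proposition 1.** *Let*
$$H^j(\zeta)=a_j^\top\zeta+\sum_lc_{jl}\tanh(w_{jl}^\top\zeta),$$
*where the sums are finite and all $c_{jl}\neq0$. Suppose that, for each $j$, the vectors $w_{jl}$ span the space of $\zeta^j$. Suppose also that, for each $k$, the numbers $|w_{jl}^\top e_k|$, over $j\in N[k]$ and all $l$, are nonzero and distinct. Then Assumption 1 holds.*

See Appendix A for the proof. With at least $\dim\zeta^j$ neurons at node $j$, these conditions hold for almost all weights. They place no lower bound on the size of the $c_{jl}$.

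## 3 Characterization of all localizing controllers

For $j\in\operatorname{int}S$, the controller knows all past inputs of node $j$ and can reconstruct $v^j_t$. Define
$$r^j_t=\begin{cases}v^j_t,&j\in\operatorname{int}S,\\ y^j_t,&\text{otherwise}.\end{cases}$$
The controllers (3) are exactly the causal functions of $(r_{t:0},d^S_{t-1:0})$.

Fix a controller and a region $B$. We define recursively the set $C_t(\xi)$ of *clean* nodes and the *cell* $[\xi]_t$. Set $C_0(\xi)=B$ and, for $t\ge1$,
$$C_t(\xi)=(B\cap\operatorname{int}S)\ \cup\ \{j\in\operatorname{int}B:\ u^{{\rm o},k}_s\text{ is constant on }[\xi]_s\text{ for all }k\in N[j],\ s<t\}.\tag{4}$$
The cell $[\xi]_t$ consists of the histories up to time $t$ that have the same values as $\xi$ of
$$d^{S\cap B}_{t-1:0}\qquad\text{and}\qquad r^j_s\quad(s\le t,\ j\in C_s(\xi)).\tag{5}$$
By induction, $C_t$ is constant on each cell of time $t-1$, and the cells of time $t$ form a partition. Moreover, $C_{t+1}(\xi)\subseteq C_t(\xi)$.

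**Theorem 1.** *Under Assumption 1, the following statements hold for every controller (3).*

1. *A function of $\xi_{t:0}$ is determined both by the observations and by the disturbances in $B$ if and only if it is constant on every cell of time $t$.*
2. *The controller is localizing if and only if every $u^{{\rm o},i}_t$ is constant on the cells of time $t$ for the region $B_i$.*

The proof is in Appendix B. Consider a node outside $\operatorname{int}S$. Once it receives a command that is not determined by the data (5), its output is lost to the region $B$ for all later times. No filtering, quantization or cancellation recovers any part of it. Also, for a controller written in terms of $(r,d^S)$, conditions (4) and (5) do not involve $f^j$ or $h^j$.

**Remark 1 (Relation with common information).** The functions in point 1 form the common part of two information sources, in the sense of Gács and Körner (1973) and Aumann (1976). Describing this part by chains of indistinguishable histories is classical. The work in Appendix B is to compute it in closed loop, where it depends on the controller.

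## 4 The price of localization

### 4.1 A disturbance-rejection benchmark

We consider networks that are close to $M$ decoupled unit delays.

**Assumption 2.** For some $\varepsilon\in(0,1]$, all nodes satisfy $h^j(0)=0$ and $|H^j(\zeta^j)-u^j|\le\varepsilon$ for every $\zeta^j$.

Time is split into blocks $\{2b,2b+1\}$. Let $v^j_{2b}=v^j_{2b+1}=\theta^j_b$, where the $\theta^j_b$ are independent uniform signs. The disturbance $\mathbf d$ has any distribution that is independent of these signs and satisfies $|d^j_t|\le\varepsilon$. For Borel measurable controllers, the cost is
$$J=\frac1{MT}\sum_{b=0}^{T-1}\sum_{j\in V}\mathbb E\,(y^j_{2b+1})^2.\tag{6}$$
Thus each node sees an offset and has one step in which to cancel it. The zero controller has $1\le J\le1+4\varepsilon^2$. The decentralized law
$$u^{{\rm o},j}_{2b}=-r^j_{2b},\qquad u^{{\rm o},j}_{2b+1}=0,\tag{7}$$
used at every node, gives $|y^j_{2b+1}|\le4\varepsilon$ and hence $J\le16\varepsilon^2$. We call $1-J$ the *benefit* of a controller.

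**Example 2 (Stable networks satisfying both assumptions).** Take scalar states, $h^j(x)=x$, and
$$f^j(\zeta^j)=u^j+n^j(\zeta^j),\qquad n^j(\zeta)=\sum_lc_{jl}\tanh(w_{jl}^\top\zeta),$$
with weights as in Proposition 1 and $\sum_l|c_{jl}|\le\varepsilon$. Let any subset of the nodes use (7), while the others use zero. Then $\zeta$ is a linear finite-impulse-response function of the signals $(\mathbf v,\mathbf d,\mathbf n)$, strictly causal in $\mathbf n$, with coefficients independent of the $c_{jl}$. For small $c_{jl}$, the small-gain theorem shows that the plant and all these loops are $\ell_p$-stable with finite incremental gain. The plant therefore meets the stability hypotheses of Galimberti et al. (2024).

### 4.2 The optimal localized cost

Call a set $A\subseteq V\setminus\operatorname{int}S$ *admissible* if every connected component $P$ of the subgraph induced by $A$ satisfies $N[P]\subseteq B_i$ for all $i\in P$. Define
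$$\alpha=\frac{|\operatorname{int}S|+\max\{|A|:A\text{ admissible}\}}{M}.\tag{8}$$
This parameter is a relative of graph fragmentability (Edwards and Farr, 2001).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $J^\star$ be the infimum of (6) over the Borel measurable localizing controllers. Then*
$$1-\alpha-2\varepsilon-\frac{1+\max_i|B_i|}{T}\ \le\ J^\star\ \le\ 1-\alpha+16\varepsilon^2.$$
*The upper bound is met by using (7) on $\operatorname{int}S$ and on a largest admissible set, and zero elsewhere.*

The proof is in Appendix C. For weak nonlinearity and long horizons, the best way to localize is thus to switch off feedback permanently on a separating set of nodes. For the stable networks of Example 2, this controller is stabilizing, so both bounds remain valid under a stability constraint.

If $S=V$, then $\alpha=1$, in agreement with Galimberti et al. (2024). For exactly decoupled unit delays, (7) is localizing for any $S$. In contrast, the loss $1-\alpha$ does not vanish as $\varepsilon\to0$.

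**Example 3 (Rings).** Let $\Gamma$ be a cycle, let $S=\emptyset$, and let $B_i$ be the ball of radius $R\ge1$ around $i$. Suppose that $M\ge2R+2$ is a multiple of $R+1$. A set is admissible exactly when it has at most $R$ consecutive nodes. Hence $1-\alpha=1/(R+1)$.

On well-connected graphs, neither large regions nor many sensors are enough.

**Corollary 1.** *Let $\delta\in(0,1)$, let $\Gamma$ be a $(\delta/3)$-expander, and let Assumptions 1 and 2 hold. If $|S|\le(1-\delta)M$ and $|B_i|\le(1-\delta)M$ for all $i$, then*
$$J^\star\ge1-\delta-2\varepsilon-M/T.$$

There are arbitrarily large such graphs of degree $O(\delta^{-2})$. Taking $\delta=0.01$ gives the statement in the abstract.

**Corollary 2.** *Let $S=\emptyset$, $B_i=N[i]$, and $\mathbf d=0$ in the cost. For every $\delta\in(0,1)$, it is NP-hard to approximate the optimal benefit $1-J^\star$ within a factor $M^{1-\delta}$. This holds for networks of the form in Example 2 with rational weights and $T=O(M^2)$.*

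Both corollaries are proved in Appendix D.

## 5 Limits of approximate localization

One might hope to avoid Theorem 2 by tolerating a negligible influence from outside the regions. We now bound how small this influence can be.

Let $\Gamma$ be $\Delta$-regular and let $S=\emptyset$. Each node has two inputs, $u^j$ and $q^j$. Each input is the sum of a command and a disturbance, and $d^j$ now denotes the pair of disturbances. Starting from $x_0=0$ and $y_0=v_0$, the dynamics are
$$x^j_{t+1}=\frac{2+x^j_t}{4}\sin q^j_t+\frac1{4\Delta}\sum_{k\sim j}\sin u^k_t,\qquad y^j_{t+1}=u^j_t+\varepsilon x^j_{t+1}+v^j_{t+1}.\tag{9}$$
The states stay in $[-1,1]$. The update is Lipschitz in the inputs and contracts states by a factor $1/4$. Zero input gives zero state, so the plant is $\ell_p$-stable with finite incremental gain.

We keep the cost (6). The *leakage* of a controller beyond distance $R$ is
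$$\eta_R=\sup\big|u^{{\rm o},i}_t(\xi)-u^{{\rm o},i}_t(\xi')\big|,$$
where the supremum is over all $i$, all $t$, and all histories that agree on the ball of radius $R$ around $i$.

**Theorem 3.** *Let $0<\delta\le1/5$, $0<\varepsilon\le\delta/2$, and let $R\ge1$ be an integer. Put $m=\lceil(1+\delta)R\rceil+1$. Consider (9) on a $(2/\sqrt\Delta)$-expander of degree $\Delta$, where*
$$\frac{\delta^2\Delta}{256}\ge\max\{4,\Delta^{1/(1+\delta)}\},\qquad M>\frac{16\Delta^R}{\delta},\qquad T\ge\frac{m+1}{\delta}.$$

1. *Every Borel measurable controller with $J\le1-4\delta$ has $\eta_R\ge(c\,\varepsilon)^m$, where $c=\delta^216^{-4/\delta}/(8\Delta)$.*
2. *The law (7), with zero commands on the inputs $q^j$, has $J\le16\varepsilon^2\le1-4\delta$ and $\eta_R\le\varepsilon^{R+1}$.*

The proof is in Appendix E. The condition on $\Delta$ holds for all large degrees. On this family, spatial decay faster than exponential is therefore incompatible with a fixed benefit. As $\varepsilon\to0$, the best exponent of $\varepsilon$ lies between $R+1$ and $(1+\delta)R+2$. If all input disturbances were measured, (7) would have zero leakage.

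## 6 Conclusions

Under Assumption 1, a localizing controller can use only clean measurements. On the benchmark, the resulting loss is given by a graph parameter, and it can be nearly total unless almost every input disturbance is measured. In this sense, the sensing assumption of Galimberti et al. (2024) cannot be removed by a better architecture.

The results have three main limitations. First, localization and leakage are defined over all disturbance sequences, as for a sparsity pattern of an operator. Requirements over a bounded disturbance set, or on average, are not covered. Second, Theorem 2 concerns one benchmark, although Theorem 1 applies to any cost. Third, Theorem 3 concerns one family of networks. It shows that leakage can hardly be improved there, not that it is large.

## Appendix A. Proof of Proposition 1

The argument is the standard one for the independence of tanh units; compare Sussmann (1992).

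Suppose that a nontrivial linear combination of the differences in Assumption 1 is constant. The linear parts contribute constants. Neuron $(j,l)$ contributes a multiple of
$$\tanh(\omega z+w_{jl}^\top\tilde\zeta^j)-\tanh(\omega z+w_{jl}^\top\zeta^j),\qquad\omega=w_{jl}^\top e_k.$$
By the spanning condition, at least one contribution is nonzero. Take the nonzero contribution with the largest $|\omega|$, which is unique. It has two distinct poles on the line $\operatorname{Im}z=\pi/(2|\omega|)$. All poles of the other contributions are farther from the real axis. The meromorphic extension of the combination therefore has a pole, which is a contradiction. ∎

## Appendix B. Proof of Theorem 1

Two histories of equal length differ by an *O-move* if they produce the same observations. They differ by a *B-move* if they agree on $B$. Let $\approx$ be the equivalence relation generated by these moves. A function has both properties in point 1 exactly when it is constant on the classes of $\approx$. We show that these classes are the cells. Point 2 then follows, since $u^{\rm o}_t$ is always determined by the observations.

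**Step 1: Moves preserve cells.** We use induction on $t$. The truncation of a move is a move, so the two histories have the same cells before time $t$.

An O-move preserves $r$ and $d^S$. A B-move preserves $d^{S\cap B}$, $r_0^B$, and $r^j_t=v^j_t$ for $j\in B\cap\operatorname{int}S$. For $t\geq1$, any other $j\in C_t(\xi)$ lies in $\operatorname{int}B$. By (4), the commands on $N[j]$ before time $t$ agree in the two histories. So do the disturbances on $N[j]\subseteq B$, and hence so does $y^j_t$.

**Step 2: Reduction to translations.** We show by induction on $t$ that any two histories in a cell are equivalent. For $t=0$, they differ by a B-move. Let $t\ge1$ and fix $\xi$.

Write a history as $(\beta,r)$. Here $r$ is the value of $r_t$, and the *base* $\beta=(\chi,d)$ consists of the history $\chi$ up to time $t-1$ and the input disturbance $d$ at time $t-1$. We have $r=v_t+g(\beta)$, where $g^j(\beta)=0$ for $j\in\operatorname{int}S$ and $g^j(\beta)=H^j(\zeta^j_{t-1})$ otherwise.

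Two bases differ by an O-move if their histories do and their values of $d^S$ agree. They differ by a B-move if they agree on $B$. Moves of bases lift to moves of histories:
$$(\beta,r)\approx(\beta',r)\quad\text{for an O-move},\tag{B.1}$$
$$(\beta,r)\approx(\beta',\,r+g(\beta')-g(\beta))\quad\text{for a B-move}.\tag{B.2}$$

Let $\Omega$ be the set of bases with $\chi\in[\xi]_{t-1}$ and the same $d^{S\cap B}$ as $\xi$. It is connected by moves. Indeed, the induction hypothesis connects the histories $\chi$, an O-move changes any $d^k$ with $k\notin S$, and a B-move changes any $d^k$ with $k\notin B$.

The set
$$\mathcal T=\{w\in\mathbb R^V:(\beta,r)\approx(\beta,r+w)\text{ for all }r\}$$
is an additive group. It is the same for all $\beta\in\Omega$, because (B.1) and (B.2) act on $r$ by translations. We claim that
$$\mathbb Re_j\subseteq\mathcal T\qquad\text{for all }j\notin C_t(\xi).\tag{B.3}$$

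This claim completes the induction. Given $(\beta',r')\in[\xi]_t$, lift a chain of base moves to obtain $\xi_{t:0}\approx(\beta',r'')$. By Step 1, $r'-r''$ vanishes on $C_t(\xi)$. By (B.3), it belongs to $\mathcal T$.

For $j\notin B$, (B.3) holds because changing $v^j_t$ is a B-move. It remains to treat $j\in B\setminus C_t(\xi)$. Such a node is not in $\operatorname{int}S$, so we can fix $k\in N[j]\setminus S$.

**Step 3: Some B-move in $\Omega$ changes $\zeta^j_{t-1}$.** If $j\notin\operatorname{int}B$, change $d^l$ for some $l\in N[j]\setminus B$.

Otherwise, by (4), the vector $u_s^{{\rm o},N[j]}$ is not constant on $[\xi]_s$ for some $s<t$. By induction this cell is connected by moves, and O-moves do not change commands. Hence the following holds for $\sigma=s$:

(∗) Two histories in $[\xi]_\sigma$ differ by a B-move and have different values of $(x^j_\sigma;u_\sigma^{{\rm o},N[j]})$.

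Suppose that (∗) holds for some $\sigma<t-1$. Continue both histories with the input disturbance $d_\sigma+ze_k$, where $d_\sigma$ is taken from $\xi$. By Assumption 1, some $z$ makes the two values of $H^j$ different, so the states $x^j_{\sigma+1}$ differ. Give both histories the same $v_{\sigma+1}$, chosen so that the first has the same $r_{\sigma+1}$ as $\xi$. Since $k\notin S$, the first history lies in $[\xi]_{\sigma+1}$. By Step 1, so does the second.

Thus (∗) holds at $\sigma=t-1$. Appending the $d_{t-1}$ of $\xi$ to both histories gives the required bases $\beta,\beta'$.

**Step 4: Closed chains generate the translations.** Let $\beta_z,\beta'_z$ be obtained by adding $ze_k$ to $d$ in $\beta,\beta'$. Since $k\notin S$, these changes are O-moves. Moreover, $\beta_z$ and $\beta'_z$ differ by a B-move. Put $\gamma(z)=g(\beta'_z)-g(\beta_z)$. Lifting the closed chain
$$\beta\to\beta_z\to\beta'_z\to\beta'_{\tilde z}\to\beta_{\tilde z}\to\beta\tag{B.4}$$
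shows that $\gamma(z)-\gamma(\tilde z)\in\mathcal T$ for all $z,\tilde z$.

Let $I$ be the set of $l\in N[k]$ for which $\zeta^l_{t-1}$ differs between $\beta$ and $\beta'$. It contains $j$, and it is disjoint from $\operatorname{int}S$. The components of $\gamma$ outside $I$ are constant. By Assumption 1, no nontrivial combination of the components in $I$ is constant. Hence there are points $z_1,\dots,z_{|I|}$ at which the derivatives of $\gamma$ form a basis of $\mathbb R^I$.

By the inverse function theorem, the image of
$$(s_1,\dots,s_{|I|})\mapsto\sum_n\big(\gamma(z_n+s_n)-\gamma(z_n)\big)$$
contains a neighborhood of zero in $\mathbb R^I$. This image lies in the group $\mathcal T$. Therefore $\mathbb R^I\subseteq\mathcal T$, which proves (B.3). ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Let $A$ be a largest admissible set, and use the stated controller. For $i\in\operatorname{int}S$, the command depends only on $v^i$.

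Let $P$ be a component of $A$. Every node of $N[P]\setminus P$ either applies zero or lies in $\operatorname{int}S$. By induction on time, the outputs and commands on $P$ depend only on the disturbances in $N[P]$. Since $A$ is admissible, the controller is localizing.

A node using (7) contributes at most $16\varepsilon^2$ per block. At any other node, $y^j_{2b+1}-\theta^j_b$ is independent of $\theta^j_b$ and bounded by $2\varepsilon$. Its contribution is at most $1+4\varepsilon^2$. Averaging gives $J\le1-\alpha+16\varepsilon^2$.

**Lower bound.** Fix a localizing controller. For a realization $\xi$, call $j$ *active in block $b$* if reversing the sign $\theta^j_b$ changes $u^{{\rm o},j}_{2b}$.

This event is invariant under the reversal. If $j$ is not active, the two values of $y^j_{2b+1}$ differ by at least $2-2\varepsilon$. The mean of their squares is then at least $(1-\varepsilon)^2$. Writing $\bar a$ for the expected fraction of active pairs $(j,b)$, we obtain
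$$J\ge(1-\varepsilon)^2(1-\bar a)\ge1-\bar a-2\varepsilon.\tag{C.1}$$

We bound the number of active pairs for each fixed $\xi$. Let $A_b$ be the set of active nodes outside $\operatorname{int}S$, and let $C^i_t$ be the clean set for $B_i$.

Up to time $2b$, reversing $\theta^k_b$ changes only the entry $r^k_{2b}$ of $(r,d^S)$. If $k\in A_b\setminus C^i_{2b}$, the reversal stays in the cell for $B_i$, so $u^{{\rm o},k}_{2b}$ is not constant on that cell. Theorem 1 and (4), respectively, give:

- (a) If $i\in A_b$, then $i\in C^i_{2b}$.
- (b) If $k\in A_b\setminus C^i_{2b}$, then no node of $N[k]\setminus\operatorname{int}S$ lies in $C^i_{2b+2}$.

Call $(i,b)$ *exceptional* if $i\in A_b$ and the component $P$ of $i$ in $A_b$ has $N[P]\not\subseteq B_i$. Suppose this happens with $b\ge1$. Then $P$ contains a node outside $\operatorname{int}B_i$, which is not in $C^i_{2b}$. By (a), it also contains the node $i\in C^i_{2b}$. Some edge of $P$ therefore joins a node outside $C^i_{2b}$ to a node inside it. By (b), $C^i_{2b+2}$ is strictly smaller than $C^i_{2b}$.

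The sets $C^i_t$ are decreasing subsets of $B_i$. Counting $b=0$ as well, each $i$ is exceptional in at most $|B_i|+1$ blocks.

Removing the exceptional nodes from $A_b$ leaves an admissible set, since components can only shrink. Hence
$$\bar a\le\alpha+\frac{1+\max_i|B_i|}{T},$$
and (C.1) concludes the proof. ∎

## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** Put $\lambda=\delta/3$. By (1), sets $X,Y$ with no edge between them satisfy $|X||Y|\le\lambda^2M^2$.

No edge joins $\operatorname{int}Z$ to $V\setminus Z$. Therefore $|\operatorname{int}Z|\le\lambda^2M/\delta$ whenever $|Z|\le(1-\delta)M$. This bounds $|\operatorname{int}S|$. It also bounds the size of each component $P$ of an admissible set $A$, because $P\subseteq\operatorname{int}B_i$ for $i\in P$.

If $|A|>\lambda M$, take a minimal union $X$ of components with $|X|>\lambda M$. Then $|X|\le\lambda M+\lambda^2M/\delta$. No edge joins $X$ to $A\setminus X$, so $|A\setminus X|\le\lambda M$. In all cases,
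$$\alpha\le2\lambda+2\lambda^2/\delta\le\delta.$$
Now apply Theorem 2 with $1+|B_i|\le M$. ∎

**Corollary 2.** For every $\delta>0$, approximating the independence number of an $n$-node graph within $n^{1-\delta}$ is NP-hard (Zuckerman, 2007).

Given such a graph, form $\Gamma$ by replacing each node with two nonadjacent copies, and joining all copies of adjacent nodes. This preserves the ratio of the independence number to the number of nodes. If $i\sim j$ in $\Gamma$, the other copy of $i$ lies in $N[j]\setminus N[i]$. Thus the admissible sets are exactly the independent sets, and $\alpha\ge1/M$ is the independence ratio.

Use Example 2 with $\nu_j=|N[j]|+1$ neurons at node $j$. Assign a different prime $p$ to each neuron of the network, using the smallest primes, and give it the weight vector $(p,p^2,\dots,p^{\nu_j})$. These vectors span by the Vandermonde determinant, and all their entries are distinct. Set
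$$\varepsilon=\frac1{8M},\qquad c_{jl}=\frac{\varepsilon}{\nu_j},\qquad T=4M(M+1).$$
The instance has polynomial size, and Theorem 2 gives $3\alpha/4\le1-J^\star\le3\alpha/2$. The constant factors are absorbed by applying Zuckerman's theorem with $\delta/2$. ∎

## Appendix E. Proof of Theorem 3

**Point 2.** The cost bound is as for (7). Take two histories that agree on the ball of radius $R$ around $i$. Let $D_\rho\le2$ be the supremum of $|x^j_t-x'^j_t|$ over all times and all $j$ within distance $\rho$ of $i$.

The commands vanish at odd times. Hence, at a node $j$ of the ball, $|u^j_t-u'^j_t|\le\varepsilon|x^j_t-x'^j_t|$ and $q^j_t=q'^j_t$. For $\rho<R$, (9) then gives $D_\rho\le D_\rho/4+\varepsilon D_{\rho+1}/4$. Therefore
$$\eta_R\le2\varepsilon(\varepsilon/3)^R\le\varepsilon^{R+1}.$$

**Point 1.** We find a short path of active nodes that enters a ball from outside. We then count the moves of Appendix B along this path.

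**Step 1: Many nodes are active.** Write $\|s\|_\circ$ for the distance from $s$ to $2\pi\mathbb Z$. In this appendix, $j$ is *active in block $b$* if reversing $\theta^j_b$ changes $u^{{\rm o},j}_{2b}$ by an amount $s$ with $\|s\|_\circ\ge\delta$.

If $j$ is not active, the two values of $y^j_{2b+1}$ differ by at least $2-\delta-2\varepsilon\ge2-2\delta$. As in (C.1), $J\ge1-\bar a-2\delta$, so $\bar a\ge2\delta$. Fix a realization $\xi$ in which at least a fraction $2\delta$ of the pairs are active.

At least $\delta T\ge m+1$ blocks have $\delta M$ or more active nodes. Split these blocks, in order, into groups of $m+1$, discarding any remainder. There are at least $\delta T/(2m+2)$ groups, and they occupy disjoint time intervals. One group $b_0<\dots<b_m$ thus satisfies
$$b_m-b_0\le\frac{2m+2}{\delta}\le\frac{4m}{\delta}.\tag{E.1}$$

**Step 2: An active path enters a ball.** Put $\lambda=2/\sqrt\Delta$. The hypotheses give $\lambda\le\delta/16$.

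Let $W_0$ be the active set of block $b_0$. Let $W_{l+1}$ consist of the active nodes of block $b_{l+1}$ that have at least $\delta\Delta/4$ neighbors in $W_l$. We claim that $|W_l|\ge\delta M/2$ for all $l$.

Suppose that $|W_l|=\mu M$ with $\mu\ge\delta/2$. Let $Z$ be the set of nodes with fewer than $\delta\Delta/4$ neighbors in $W_l$. By (1), $\mu|Z|/2\le\lambda\sqrt{|Z|\mu M}$. Hence $|Z|\le8\lambda^2M/\delta\le\delta M/2$, and the claim follows by induction.

Choose $i\in W_m$, and let $B$ be the ball of radius $R$ around it. Then $|B|\le2\Delta^R<\delta M/8$. Put $X_m=\{i\}$, and let $X_l$ be the set of nodes of $W_l$ with a neighbor in $X_{l+1}$. If $X_l\subseteq B$, then (1) yields
$$\frac{\delta\Delta}4|X_{l+1}|\le e(X_l,X_{l+1})\le\frac{\delta\Delta}8|X_{l+1}|+\lambda\Delta\sqrt{|X_l||X_{l+1}|},$$
so $|X_l|\ge(\delta^2\Delta/256)|X_{l+1}|$. If every $X_l$ were contained in $B$, we would have $|X_0|\ge4\Delta^R>|B|$, which is impossible.

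Consequently, there are nodes $j_l\sim j_{l+1}\sim\dots\sim j_m=i$ such that $j_l\notin B$ and each $j_s$ is active in block $b_s$.

**Step 3: Counting moves.** We use the moves of Appendix B, with $r=y$. The lifts (B.1) and (B.2) require neither Assumption 1 nor scalar inputs.

Let $L(j,b)$ be the least number of B-moves in a chain from $\xi_{2b:0}$ to the same history with $v^j_{2b}$ reversed. O-moves are not counted. We claim that, if $k$ is active in block $b$, $j\sim k$ and $b'>b$, then
$$L(j,b')\le\frac{8\Delta}{\varepsilon\delta}\,16^{\,b'-b}\,L(k,b).\tag{E.2}$$

Let $L=L(k,b)$ be finite, and put $t=2b'$. Since O-moves preserve commands, $L\ge1$, and some B-move $\chi\to\chi'$ of an optimal chain changes $u^{{\rm o},k}_{2b}$ by an amount $s$ with $\|s\|_\circ\ge\delta/L$.

Extend the part of this chain from $\xi_{2b:0}$ to $\chi$ to a chain of bases at time $t$, starting from the base of $\xi_{t:0}$. Along an O-move, keep the later outputs fixed. Along a B-move, keep the later disturbances fixed. We reach a base $\beta$ that begins with $\chi$, using at most $L$ B-moves.

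By a further O-move, we may choose $d_{2b},\dots,d_{t-1}$ in $\beta$ freely. Let $\beta'$ be $\chi'$ continued with the same later disturbances as $\beta$. Then $\beta$ and $\beta'$ differ by a B-move.

We choose these input disturbances in chronological order. We use the fact that a constant plus a sinusoid of amplitude $a$ attains a modulus of at least $a$.

- At time $2b$, vary the disturbance on $u^k$. The difference $x^j_{2b+1}-x'^j_{2b+1}$ is a constant plus a sinusoid of amplitude $|\sin(s/2)|/(2\Delta)\ge\|s\|_\circ/(8\Delta)$. We can thus make its modulus at least $\delta/(8\Delta L)$.
- At a time $\sigma>2b$, vary the disturbance on $q^j$. The difference $x^j_{\sigma+1}-x'^j_{\sigma+1}$ is a constant plus the difference of two sinusoids with amplitudes $(2+x^j_\sigma)/4$ and $(2+x'^j_\sigma)/4$. The resulting amplitude is at least $|x^j_\sigma-x'^j_\sigma|/4$.

Make these choices up to time $t-2$, and let $z$ be the disturbance on $q^j$ at time $t-1$. It affects only node $j$. Therefore $\gamma(z)=g(\beta'_z)-g(\beta_z)$ is a constant vector plus $e_j$ times a sinusoid of amplitude
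$$a\ge\varepsilon\,4^{-(t-1-2b)}\frac{\delta}{8\Delta L}=\frac{\varepsilon\delta}{2\Delta L}\,16^{-(b'-b)}.$$

The closed chain (B.4) contains two B-moves and translates $y^j_t$ by any chosen amount in $[-2a,2a]$. Hence $\lceil1/a\rceil$ such chains translate it by $-2\theta^j_{b'}$.

Finally, return from $\beta$ to the original base along the reversed chain. This undoes the translation caused by the outward chain. The net effect is to reverse $v^j_t$ and nothing else. The number of B-moves is at most $2L+2\lceil1/a\rceil$, which implies (E.2).

**Step 4: Conclusion.** Since $j_l\notin B$, we have $L(j_l,b_l)=1$. Applying (E.2) along the path and using (E.1) gives
$$L(i,b_m)\le\Big(\frac{8\Delta\,16^{4/\delta}}{\varepsilon\delta}\Big)^m.$$
Along a chain attaining $L(i,b_m)$, the command $u^{{\rm o},i}_{2b_m}$ changes by at least $\delta$ in total. Each B-move changes it by at most $\eta_R$, and O-moves leave it unchanged. Therefore
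$$\eta_R\ge\frac{\delta}{L(i,b_m)}\ge(c\,\varepsilon)^m.\qquad∎$$
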